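# Frequency-dependent bounds for local mass scaling, with sharp orders for thin plates

Claude

*Autonomous unpublished manuscript*

## Abstract

The known bounds on the eigenfrequency error caused by local mass scaling do not distinguish low frequencies from high ones. We replace them with a frequency-dependent enclosure. It holds on any mesh, is never weaker, and is optimal among bounds that use only the element matrices and allow arbitrary linear constraints. For the methods of Olovsson et al. and Hoffmann et al., we also find the exact asymptotic slope of the condition number of the scaled mass matrix. For thin plates with fully integrated trilinear elements on extruded quasi-uniform meshes, we then determine, up to constants and for every $i$, the largest error among the first $i$ eigenfrequencies. The plate must be clamped on its whole lateral boundary, or on part of it with a mesh size at most comparable to the thickness. For the method of Hoffmann et al., the lower bound requires a scaling parameter not exceeding the squared element aspect ratio, where we show that the critical time step saturates.

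## 1 Introduction and background

Explicit time integration is the usual choice for fast transients in structural dynamics. With a lumped mass matrix $M$, a step costs little more than a product with the stiffness matrix $K$. The price is a stability limit: if $\omega_1\le\dots\le\omega_n$ are the discrete eigenfrequencies, the central difference method has the critical time step $\Delta t_c=2/\omega_n$. *Mass scaling* relaxes this limit by substituting $\overline M=M+E$ for $M$, with $E$ positive semidefinite.

The global choice $E=\mu K$ [2, 3] is completely understood, since the scaled eigenfrequencies satisfy $\omega_i^2/\overline\omega_i^2=1+\mu\omega_i^2$. *Local* techniques assemble $E$ from element contributions and admit no such formula. They include local deflation [5, 6] and the methods of Olovsson et al. [3] and Hoffmann et al. [4] for hexahedral elements. Askes et al. [7] related mass scaling to gradient inertia, and Cocchetti et al. [8] designed a scaling for solid-shells whose step size is governed by the in-plane element dimensions.

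The closest earlier work is by Voet, Sande and Buffa [1]. Using the element eigenvalue theorem [9, 10], they proved that for a scaling parameter $\beta$,

$$1\le\frac{\omega_i^2}{\overline\omega_i^2}\le 1+c_*\beta,\qquad \frac{\kappa(\overline M)}{\kappa(M)}\le 1+c_*\beta, \tag{1.1}$$

where $\kappa$ is the spectral condition number, $c_*=8/7$ for the method of Olovsson et al. and $c_*=9/2$ for that of Hoffmann et al. They gave similar frequency bounds for local deflation. We know of no sharper general bounds for these methods. Enclosures of individual eigenvalues from local data exist in preconditioning [11], but they concern a single matrix pair rather than the comparison of two.

The bounds (1.1) leave three questions open.

1. The upper bound is the same for all frequencies. It does not show that the methods are selective, nor explain why the method of Hoffmann et al. is the more accurate one in the experiments of [1].
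2. The lower bound guarantees no increase of the step size. The saturation observed in [1] for the method of Hoffmann et al. is not captured either.
3. The condition number grows more slowly than predicted. A formal argument is given in [1] for the method of Olovsson et al., and the other method is left open.

In this article, we first find the best enclosure of $\omega_i^2/\overline\omega_i^2$ that the element matrices can provide when arbitrary linear constraints are allowed (Theorem 2.4). We also refine the second bound of (1.1) so that its slope is exact as $\beta\to\infty$ (Theorem 2.7). Both results hold on any mesh.

Our main result concerns a thin plate of thickness $t$, meshed with trilinear elements of in-plane size $h$ and height $d\le h$. The mesh is extruded and quasi-uniform but may be unstructured. The plate is clamped on its whole lateral boundary, or on part of it with $h\lesssim t$ (Assumption 2.8). In nondimensional units, we prove that for every $i$ and up to constant factors,

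$$\max_{j\le i}\frac{\omega_j^2}{\overline\omega_j^2}-1\simeq\begin{cases}\beta\min\{1,h^2k_i^2\}&\text{(Olovsson et al., all }\beta>0),\\ \beta d^2k_i^2&\text{(Hoffmann et al., }0<\beta\le h^2/d^2),\end{cases} \tag{1.2}$$

where $k_i^2=1+\omega_i/\max\{t,h\}+\omega_i^2$. The constants do not depend on $i,\beta,t,h$ or $d$. For the fundamental frequency, (1.1) therefore overestimates the error by factors of order $h^{-2}$ and $d^{-2}$, respectively. In the same setting, we determine the order of the step size increase for all $\beta$.

The article is organized as follows. Section 2 recalls the methods and treats general meshes (Section 2.1) and thin plates (Section 2.2). Section 3 provides explicit constants for brick elements. Section 4 summarizes the results and their limitations.

## 2 Local mass scaling

We write $A\preceq B$ for the Loewner order and $A[x]=x^TAx$. Let $K_e\succeq0$, $M_e\succ0$ and $E_e\succeq0$, for $e=1,\dots,N$, be symmetric element matrices of size $m$, and let $\overline M_e=M_e+E_e$. The global stiffness matrix is

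$$K=\mathsf L^T\operatorname{diag}(K_1,\dots,K_N)\,\mathsf L,$$

and $M$, $E$ and $\overline M$ are formed in the same way. The *coupling matrix* $\mathsf L\in\mathbb R^{mN\times n}$ is any matrix of full column rank. This covers assembly, Dirichlet conditions and multipoint constraints.

The eigenvalues of $(K,M)$, $(K,\overline M)$ and $(K_e,M_e)$, in ascending order, are $\lambda_i=\omega_i^2$, $\overline\lambda_i=\overline\omega_i^2$ and $\lambda_{j,e}$. We set $\Lambda=\max_e\lambda_{m,e}$ and consider the following methods, normalized as in [1].

- **Local deflation.** Let $v_{j,e}$ be $M_e$-orthonormal eigenvectors of $(K_e,M_e)$ and let $r$ be a rank with $\lambda_{m-r,e}>0$. Then $E_e=\sum_{j>m-r}g_{j,e}M_ev_{j,e}v_{j,e}^TM_e$, with $g_{j,e}=\alpha>0$ (strategy 1) or $g_{j,e}=\lambda_{j,e}/\lambda_{m-r,e}-1$ (strategy 2).
- **Olovsson et al.** For an eight-node element of mass $m_e$, $M_e=\frac{m_e}8I_{24}$ and $E_e=\frac{\beta m_e}{7}I_3\otimes(I_8-\frac18\mathbf 1\mathbf 1^T)$, where $\mathbf 1$ is the vector of ones.
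- **Hoffmann et al.** With the same $M_e$, and the nodes numbered cyclically on the bottom face and then on the top face,

$$E_e=\frac{\beta m_e}{32}\,I_3\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\begin{pmatrix}4&2&1&2\\2&4&2&1\\1&2&4&2\\2&1&2&4\end{pmatrix}.$$

Throughout, $\beta>0$. For the last two methods, $E_e\preceq c_*\beta M_e$ [1, Section 2.2].

### 2.1 General meshes

#### 2.1.1 Preliminaries

We begin with two consequences of the Courant–Fischer theorem. The first is a standard comparison argument.

**Lemma 2.1.** Let $\lambda_i>0$, $a\ge0$ and $b\in\mathbb R$. If $\overline M\preceq aM+bK$, then $\lambda_i/\overline\lambda_i\le a+b\lambda_i$. If $\overline M\succeq aM+bK$, then $\lambda_i/\overline\lambda_i\ge a+b\lambda_i$.

*Proof.* Both pairs have $\dim\ker K$ zero eigenvalues, so $\overline\lambda_i>0$. The span of the eigenvectors $i,\dots,n$ of $(K,M)$ and the span of the eigenvectors $1,\dots,i$ of $(K,\overline M)$ share a vector $x\ne0$. It satisfies $0<\lambda_iM[x]\le K[x]\le\overline\lambda_i\overline M[x]$. Under the first hypothesis,

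$$\frac1{\overline\lambda_i}\le\frac{\overline M[x]}{K[x]}\le a\frac{M[x]}{K[x]}+b\le\frac a{\lambda_i}+b .$$

Exchanging the roles of the two pairs in the choice of $x$ proves the second statement. ∎

Since $2\sqrt{M[x]K[x]}\le\omega_iM[x]+K[x]/\omega_i$, the lemma shows that for $c_0,c_1,c_2\ge0$,

$$E[x]\le c_0M[x]+c_1\sqrt{M[x]K[x]}+c_2K[x]\ \ \forall x\quad\Longrightarrow\quad\frac{\lambda_i}{\overline\lambda_i}\le1+c_0+c_1\omega_i+c_2\omega_i^2. \tag{2.1}$$

For $K\succ0$, we denote the largest error among the first $i$ eigenvalues by

$$\Theta_i=\max_{j\le i}\lambda_j/\overline\lambda_j-1 .$$

The next lemma bounds it from below. It is a close relative of the multiplicative Lidskii inequalities of Li and Mathias [12].

**Lemma 2.2.** Let $K\succ0$, let the columns of $U$ be the first $i$ $M$-orthonormal eigenvectors of $(K,M)$, and let $\eta_1\le\dots\le\eta_i$ be the eigenvalues of $U^TEU$. Then

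$$1+\Theta_i\ge\prod_{j=1}^i(1+\eta_j)^{1/i}\ge1+\prod_{j=1}^i\eta_j^{1/i}.$$

*Proof.* For $j\le i$, $\overline\lambda_j$ is at most the $j$th eigenvalue of $(U^TKU,\,I+U^TEU)$. The product of the latter eigenvalues is $\prod_j\lambda_j/\prod_j(1+\eta_j)$. Hence $(1+\Theta_i)^i\ge\prod_j\lambda_j/\overline\lambda_j\ge\prod_j(1+\eta_j)$. The second inequality is the superadditivity of the geometric mean. ∎

#### 2.1.2 Optimal bounds from element matrices

**Definition 2.3.** For $\lambda>0$, let

$$\varphi_+(\lambda)=\inf\{a+b\lambda:\ a\ge0,\ b\in\mathbb R,\ \overline M_e\preceq aM_e+bK_e\text{ for all }e\},$$

$$\varphi_-(\lambda)=\sup\{a+b\lambda:\ a\ge0,\ b\in\mathbb R,\ \overline M_e\succeq aM_e+bK_e\text{ for all }e\}.$$

The frequency bounds of [1] for local methods correspond to the choice $b=0$. They are therefore contained in the following theorem.

**Theorem 2.4.** For every coupling matrix and every $i$ with $\lambda_i>0$,

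$$\varphi_-(\lambda_i)\le\lambda_i/\overline\lambda_i\le\varphi_+(\lambda_i). \tag{2.2}$$

Conversely, let $\lambda>0$ lie in $[\min_e\lambda_{1,e},\Lambda]$ and let $\varphi_-(\lambda)\le q\le\varphi_+(\lambda)$. Then there are finitely many copies of the given elements and a coupling matrix such that $\lambda_i=\lambda$ and $\lambda_i/\overline\lambda_i=q$ for some $i$.

*Proof.* Inequalities between element matrices carry over to the global matrices, so (2.2) follows from Lemma 2.1.

For the converse, note that $q\ge1$ and set $\overline\lambda=\lambda/q$. Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the compact set of points

$$y(e,x)=\big((K_e-\lambda M_e)[x],\ (K_e-\overline\lambda\,\overline M_e)[x]\big),\qquad\|x\|_2=1,\quad e=1,\dots,N.$$

We claim that $\mathcal C$ meets the quadrant $\{y_1\ge0,\,y_2\le0\}$. Otherwise, strict separation (as in the proof of the S-lemma) gives $p_1,p_2\ge0$ such that

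$$p_1(K_e-\lambda M_e)\prec p_2(K_e-\overline\lambda\,\overline M_e)\quad\text{for all }e.$$

Since $\lambda\le\Lambda$, we have $p_2\ne0$ and may take $p_2=1$. Then $\overline M_e\prec aM_e+bK_e$ with $a=p_1q$ and $b=(1-p_1)/\overline\lambda$, and $a+b\lambda=q$. Decreasing $b$ slightly gives $\varphi_+(\lambda)<q$, a contradiction. In the same way, $\lambda\ge\min_e\lambda_{1,e}$ and $q\ge\varphi_-(\lambda)$ imply that $\mathcal C$ meets $\{y_1\le0,\,y_2\ge0\}$.

Along a segment of $\mathcal C$ from the latter quadrant to the former, $y_1$ is nondecreasing, $y_2$ is nonincreasing and each of them vanishes somewhere. The segment thus contains points $(0,y_2)$ and $(y_1,0)$ with $y_1y_2\ge0$.

Write each of these two points as a convex combination $\sum_l\alpha_l\,y(e_l,x_l)$. Take one copy of element $e_l$ per term and stack the vectors $\sqrt{\alpha_l}\,x_l$. This produces unit vectors $z_1,z_2$ on disjoint sets of copies. For $\mathsf L=\operatorname{diag}(z_1,z_2)$,

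$$K-\lambda M=\operatorname{diag}(0,y_1),\qquad K-\overline\lambda\,\overline M=\operatorname{diag}(y_2,0).$$

These singular matrices are both positive semidefinite or both negative semidefinite. Hence $(\lambda_i,\overline\lambda_i)=(\lambda,\overline\lambda)$ for $i=1$ or $i=2$. ∎

**Corollary 2.5.** Let $\lambda_i>0$. For local deflation,

$$\frac{\lambda_i}{\overline\lambda_i}\le1+\frac{\alpha\lambda_i}{\min_e\lambda_{m-r+1,e}}\qquad\text{(strategy 1)},$$

$$\frac{\lambda_i}{\max_e\lambda_{m-r,e}}\le\frac{\lambda_i}{\overline\lambda_i}\le1+\lambda_i\max_e\Big(\frac1{\lambda_{m-r,e}}-\frac1{\lambda_{m,e}}\Big)\qquad\text{(strategy 2)}.$$

For the method of Olovsson et al., if every $K_e$ annihilates translations,

$$\frac{\lambda_i}{\overline\lambda_i}\ge1+\frac87\beta\,\frac{\lambda_i}\Lambda. \tag{2.3}$$

*Proof.* For local deflation, the forms $K_e$, $M_e$ and $\overline M_e$ are diagonal in the basis $v_{j,e}$. For strategy 1, this gives $E_e\preceq\alpha K_e/\lambda_{m-r+1,e}$. For strategy 2, we use that for $0\le\lambda\le\lambda_{m,e}$,

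$$\frac\lambda{\lambda_{m-r,e}}\le\max\Big\{1,\frac\lambda{\lambda_{m-r,e}}\Big\}\le1+\lambda\Big(\frac1{\lambda_{m-r,e}}-\frac1{\lambda_{m,e}}\Big).$$

For the method of Olovsson et al., $E_e=\frac87\beta M_eP$, where $P$ projects orthogonally onto the complement of the translations. Thus $K_e=PK_eP\preceq\Lambda M_eP=\frac{7\Lambda}{8\beta}E_e$. In each case, Theorem 2.4 concludes the proof. ∎

**Remark 2.6.** The right-hand side of (2.3) is the exact ratio for $E=\mu K$ with $\mu=8\beta/(7\Lambda)$, which has the same largest scaled element eigenvalue. At no frequency is the method of Olovsson et al. more accurate than this global scaling.

For this method in elasticity, the element matrices alone cannot improve the upper bound of (1.1). Indeed, $E_e[x]=\frac87\beta M_e[x]$ holds both for a rigid rotation about the nodal centroid and for an eigenvector associated with $\Lambda$. Hence $\varphi_+=1+\frac87\beta$ on $(0,\Lambda]$. Proving selectivity requires global information, which Section 2.2 will provide.

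#### 2.1.3 Condition number

Let $E=\beta\widehat E$ with $\widehat E\ne0$ independent of $\beta$. Let $\mu$ now denote the smallest positive eigenvalue of $(\widehat E,M)$, and set

$$\zeta=\frac{\|\widehat E\|_2}{\|M\|_2},\qquad\varrho=\lambda_{\min}(M)\max_{0\ne x\in\ker\widehat E}\frac{\|x\|_2^2}{M[x]},$$

with $\varrho=0$ if the kernel is trivial.

**Theorem 2.7.** For all $\beta>0$,

$$\zeta\varrho\beta\le\frac{\kappa(\overline M)}{\kappa(M)}\le(1+\zeta\beta)\,\frac{1+\varrho\mu\beta}{1+\mu\beta}.$$

In particular, $\kappa(\overline M)/\kappa(M)=\zeta\varrho\beta+O(1)$ as $\beta\to\infty$ on a fixed mesh.

*Proof.* Clearly $\zeta\beta\le\|\overline M\|_2/\|M\|_2\le1+\zeta\beta$. Let $(\mu_j,v_j)$ be the eigenpairs of $(\widehat E,M)$ with $M$-orthonormal $v_j$, and let $Q=\sum_{\mu_j=0}v_jv_j^T$. Then $M^{-1}=\sum_jv_jv_j^T$ and $\overline M^{-1}=\sum_j(1+\beta\mu_j)^{-1}v_jv_j^T$, so

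$$Q\preceq\overline M^{-1}\preceq\frac{M^{-1}+\mu\beta Q}{1+\mu\beta}.$$

Since $\|Q\|_2=\varrho\|M^{-1}\|_2$, the result follows by taking norms. ∎

As $\varrho\le1$ and $\zeta\le c_*$, the upper bound is never weaker than (1.1). We evaluate the slope $\zeta\varrho$ in Section 3.2.

### 2.2 Thin plates

#### 2.2.1 Preliminaries

The following assumption holds throughout Section 2.2.

**Assumption 2.8.**

1. The plate is $\Omega=S\times(0,t)$, where $S$ is a connected Lipschitz polygon. It is clamped on $\Gamma\times(0,t)$, where $\Gamma$ is a nonempty union of sides of $S$, and is free elsewhere.
2. The material is homogeneous, isotropic and linearly elastic, with Poisson ratio $\nu\in[0,1/2)$. The units are such that the density, the shear modulus and the diameter of $S$ equal one.
3. $S$ has a conforming mesh of convex quadrilaterals. Each is the image of the unit square under a bilinear map $F$ with $\|DF\|_2\le\sigma h$ and $\|(DF)^{-1}\|_2\le\sigma/h$. This mesh is extruded in equal layers of height $d\le h$. The space $V_h$ consists of the continuous isoparametric trilinear displacements vanishing on $\Gamma\times(0,t)$, and $K$ is integrated exactly.
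4. Either $\Gamma=\partial S$ or $h\le\sigma t$.

All constants depend only on $S,\Gamma,\nu$ and $\sigma$. We write $X\lesssim Y$ if $X\le CY$ for such a constant, and $X\simeq Y$ if also $Y\lesssim X$. We set

$$\tau=\max\{t,h\},\qquad k_i=\big(1+\omega_i/\tau+\omega_i^2\big)^{1/2},$$

and call $\tau$ *small* if it lies below a suitable positive constant. The number $k_i$ plays the role of a wave number.

Coefficient vectors are identified with displacements $u=(u',u_3)$, where a prime denotes in-plane components or derivatives. The norm of $L^2(\Omega)$ is $\|\cdot\|$, the strain is $\varepsilon=\varepsilon(u)$ and the transverse shear is $\gamma=\nabla'u_3+\partial_3u'$.

On the trilinear functions of the reference cube, seminorms with the same kernel are equivalent. Mapping to the elements gives, for $u\in V_h$,

$$M[u]\simeq\|u\|^2,\qquad h\|\nabla'u\|+d\|\partial_3u\|\lesssim\|u\|, \tag{2.4}$$

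$$E[u]\simeq\begin{cases}\beta\big(h^2\|\nabla'u\|^2+d^2\|\partial_3u\|^2\big)&\text{(Olovsson et al.)},\\ \beta d^2\|\partial_3u\|^2&\text{(Hoffmann et al.)}.\end{cases} \tag{2.5}$$

Moreover, $K[u]\simeq\|\varepsilon\|^2$. The planar Friedrichs and Korn inequalities, applied on horizontal sections, give the first two bounds in

$$\|u\|\lesssim\|\nabla'u\|,\qquad\|\nabla'u'\|\lesssim\|\varepsilon\|,\qquad\|\nabla u\|\lesssim\|\partial_3u\|+\|\varepsilon\|. \tag{2.6}$$

The third follows from the second and from $\nabla'u_3=\gamma-\partial_3u'$. Since $V_h$ contains no nonzero rigid motion, $K\succ0$.

By (2.5), the added mass involves the gradient, whereas the stiffness only involves the strain. The next lemma connects them. With $t$ in place of $\tau$, it is the Korn interpolation inequality of Grabovsky and Harutyunyan [13, 14]. We include a short proof of that case for polygons, based on the classical plate scaling [15]. The replacement of $t$ by $h$ on coarse meshes quantifies shear locking. Its proof adapts Bernstein's determinant argument for planar elliptic equations (see e.g. [16]).

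**Lemma 2.9.** If $\tau\le1$, then for all $u\in V_h$,

$$\|\nabla u\|^2\lesssim\|u\|^2+\tau^{-1}\|u\|\,\|\varepsilon\|+\|\varepsilon\|^2. \tag{2.7}$$

*Proof. Step 1: the inequality with $t$.* Fix a triangle $T$ and let $0<s\le1$. For $u\in H^1(T\times(0,s))^3$, set $D=\operatorname{diag}(1,1,s)$ and $v(y)=Du(Dy)$, where $D$ acts by matrix multiplication. Then $\nabla v=D(\nabla u)D$ and $\varepsilon(v)=D\varepsilon(u)D$.

Korn's inequality on $T\times(0,1)$ provides a constant skew matrix $W_0$ with $\|\nabla v-W_0\|\le C_T\|\varepsilon(v)\|$. The matrix $W=D^{-1}W_0D^{-1}$ is also skew. The $(3,3)$ entry of $\nabla u-W$ is $\varepsilon_{33}(u)$, and the other entries are those of $\nabla v-W_0$ multiplied by at most $1/s$. Thus $\|\nabla u-W\|\le C_Ts^{-1}\|\varepsilon\|$ on $T\times(0,s)$.

Poincaré's inequality for $u-Wx$ on each horizontal section bounds the $L^2$ norm of the first two columns of $W$ by $C_T(\|u\|+\|\nabla u-W\|)$. These columns determine $W$, so

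$$\|\nabla u\|^2\le C_T\big(s^{-2}\|\varepsilon\|^2+\|u\|^2\big)\quad\text{on }T\times(0,s).$$

Now fix a triangulation of $S$, unrelated to the mesh. Given $r\in[t,1]$, divide each triangle into $p^2$ congruent triangles similar to it, with $p=\lfloor1/r\rfloor$. Rescaling the last inequality with $s=pt$ and summing yields

$$\|\nabla u\|^2\lesssim(r/t)^2\|\varepsilon\|^2+r^{-2}\|u\|^2\quad\text{on }\Omega.$$

Taking for $r^2$ the point of $[t^2,1]$ closest to $t\|u\|/\|\varepsilon\|$ proves (2.7) with $t$ in place of $\tau$. This settles the case $h\le\sigma t$.

*Step 2: the inequality with $h$, when $\Gamma=\partial S$.* Fix $x_3$ inside a layer, and let $w=u_3(\cdot,x_3)$ and $\psi=\partial_3u'(\cdot,x_3)$. Both are continuous, piecewise mapped bilinear and zero on $\partial S$.

On a quadrilateral, let $H$ be the Hessian of $w$. Both $F$ and $w\circ F$ are affine in each reference variable separately. Hence the symmetric matrix $(DF)^TH(DF)$ has zero diagonal. If $b$ is its off-diagonal entry and $J=|\det DF|$, then $\det H=-b^2/J^2$ and $\|H\|_2\le\sigma^2h^{-2}|b|$. Since $J\le\sigma^2h^2$,

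$$-\det H\ge\sigma^{-8}\|H\|_2^2.$$

On the other hand, $\int_S\det\nabla'\psi=0$ because $\psi\in H_0^1(S)^2$. Elementwise, $\nabla'\psi=\nabla'\gamma-H$, and expanding the determinant gives

$$\int_S|H|^2\lesssim\int_S\big(|H|\,|\nabla'\gamma|+|\nabla'\gamma|^2\big).$$

Therefore $\int_S|\nabla'\psi|^2\lesssim\int_S|\nabla'\gamma|^2\lesssim h^{-2}\int_S|\gamma|^2$. The last inverse inequality holds because $J\,(\gamma\circ F)$ is a polynomial of bounded degree, while $J$ is affine and $J\simeq h^2$.

Integrating by parts in $S$ and then integrating over $x_3$, we obtain

$$Y:=\|\nabla'u_3\|^2+\|\partial_3u'\|^2=\|\gamma\|^2+2\int_\Omega u_3\operatorname{div}'\partial_3u'. \tag{2.8}$$

Thus $Y\lesssim\|\varepsilon\|^2+h^{-1}\|u\|\,\|\varepsilon\|$. The remaining entries of $\nabla u$ are $\nabla'u'$ and $\varepsilon_{33}$, whose norms are $\lesssim\|\varepsilon\|$ by (2.6). So (2.7) holds with $h$ as well as with $t$. ∎

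For real $k\ge k_1$, let $\mathcal U(k)$ be the span of the eigenvectors of $(K,M)$ with $k_j\le k$, and let $\mathcal N(k)$ be its dimension. By Lemma 2.9 and the bound $\omega_j\le\tau k_j^2$, there is a constant $C_0$ such that

$$\|\nabla u\|\le C_0k\|u\|,\qquad\|\varepsilon\|\le C_0\tau k^2\|u\|\qquad\text{for }u\in\mathcal U(k). \tag{2.9}$$

We also write $\Theta(k)=\Theta_{\mathcal N(k)}$, which is nondecreasing in $k$. Note that $\Theta(k_i)=\Theta_i$ even for a multiple eigenvalue, since $j>i$ and $\lambda_j=\lambda_i$ imply $\lambda_j/\overline\lambda_j\le\lambda_i/\overline\lambda_i$.

The next two lemmas count eigenvalues in the manner of Weyl and Courant.

**Lemma 2.10.** For all $r,s>0$, there is a subspace $Z(r,s)\subseteq V_h$ of codimension $\lesssim r^{-2}(1+t/s)$ on which $\|u\|\le r\|\nabla'u\|+s\|\partial_3u\|$.

*Proof.* If $r$ exceeds the constant in the first inequality of (2.6), take $Z(r,s)=V_h$. Otherwise, subdivide the fixed triangulation of $S$ into $\lesssim r^{-2}$ triangles of diameter at most $r$, and divide $(0,t)$ into $\lceil t/s\rceil$ equal intervals. Require $u$ to have zero mean on each resulting prism. The Poincaré constant of a convex set is at most its diameter, and applying this to both factors of a prism proves the inequality. ∎

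**Lemma 2.11.** If $\tau$ is small, then $k_1\lesssim1$ and

$$\mathcal N(k)\simeq k^2(1+tk)\qquad\text{for }k_1\le k\le1/h.$$

*Proof.* For $r=s=1/(4C_0k)$, (2.9) shows that $\mathcal U(k)\cap Z(r,s)=\{0\}$. This proves the upper bound.

For the lower bound, choose a constant $r_0\le1$ such that $S$ contains $\gtrsim r^{-2}$ disjoint discs of radius $2r$ whenever $r\le r_0$. Let $8\sigma h\le r\le r_0$, so that all elements have diameter at most $r/4$. We use smooth cut-off functions $w$ that equal one within distance $r/2$ of a center and vanish beyond distance $r$, with $j$th derivatives of size $O(r^{-j})$. The nodal interpolant $I_hw$ then equals one within distance $r/4$ and vanishes beyond distance $5r/4$.

If $r\ge t/4$, we place a planar cut-off function in each disc and set $u=(-x_3I_h\nabla'w,\ I_hw)\in V_h$. Its in-plane strains are $O(t/r^2)$ and $\varepsilon_{33}=0$. Since $I_h$ reproduces affine functions, $\gamma=\nabla'I_hw-I_h\nabla'w=O(h/r^2)$. Thus $\|\varepsilon\|\lesssim\tau r^{-2}\|u\|$, where $\tau\le4r$.

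If $r<t/4$, then $\Omega$ contains $\gtrsim tr^{-3}$ disjoint balls of radius $2r$. We place a three-dimensional cut-off function in each ball and set $u=(0,0,I_hw)$. On an extruded mesh, $|\nabla I_hw|\lesssim\max|\nabla w|$. Thus $\|\varepsilon\|\lesssim r^{-1}\|u\|$, where $r<\tau$.

In either case the supports are disjoint, so the estimate extends to the span of the trial functions. The corresponding bound $\omega$ on the frequency satisfies $1+\omega/\tau+\omega^2\lesssim r^{-2}$. By the min-max principle, there is a constant $C_1\ge8\sigma$ with

$$\mathcal N(C_1/r)\gtrsim r^{-2}(1+t/r).$$

In particular $k_1\le C_1/r_0$. For $C_1/r_0\le k\le1/h$, take $r=C_1/k$. For $k_1\le k<C_1/r_0$, the trivial bound $\mathcal N(k)\ge1$ suffices. ∎

#### 2.2.2 Method of Olovsson et al.

**Theorem 2.12.** Let Assumption 2.8 hold and let $\tau$ be small. For the method of Olovsson et al., all $\beta>0$ and all $i=1,\dots,n$,

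$$\Theta_i\simeq\beta\min\{1,h^2k_i^2\}.$$

*Proof.* By (2.5), $E[u]\lesssim\beta h^2\|\nabla u\|^2$. Lemma 2.9 and (2.1) then give $\lambda_j/\overline\lambda_j-1\lesssim\beta h^2k_j^2$ for each $j$. Together with (1.1), this proves the upper bound.

For the lower bound, let $k_1\le k\le1/h$, $\mathcal N=\mathcal N(k)$ and $s=1/(2C_0k)$. For any $r>0$, Lemma 2.10 and (2.9) give $\|u\|\le2r\|\nabla'u\|$ on $\mathcal U(k)\cap Z(r,s)$. On this subspace,

$$E[u]\gtrsim\beta h^2r^{-2}M[u].$$

By Lemma 2.11, its codimension in $\mathcal U(k)$ is at most $C\mathcal N/(rk)^2$. Given $1\le j\le\mathcal N$, choose $r$ so that this number equals $j/2$. The codimension is then at most $j-1$. By the Courant–Fischer theorem, the eigenvalues $\eta_j$ of Lemma 2.2, applied with index $\mathcal N$, satisfy

$$\eta_j\gtrsim\beta h^2k^2\,j/\mathcal N.$$

Since $(\mathcal N!)^{1/\mathcal N}\ge\mathcal N/3$, Lemma 2.2 gives $\Theta(k)\gtrsim\beta h^2k^2$. We conclude by taking $k=\min\{k_i,1/h\}$, which is admissible because $k_1\le1/h$ for small $\tau$. ∎

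#### 2.2.3 Method of Hoffmann et al.

This method only penalizes $\partial_3u$, so its scaling matrix has a large kernel. We must show that it nevertheless acts on a fixed fraction of the low modes.

**Theorem 2.13.** Let Assumption 2.8 hold and let $\tau$ be small. For the method of Hoffmann et al., all $\beta>0$ and all $i=1,\dots,n$, we have $\Theta_i\lesssim\beta d^2k_i^2$. If $\beta\le h^2/d^2$, then

$$\Theta_i\simeq\beta d^2k_i^2.$$

*Proof.* The upper bound follows from (2.5), Lemma 2.9 and (2.1). Now let $\beta\le h^2/d^2$. We first prove that

$$\Theta(k)\gtrsim\beta d^2k^2\qquad\text{for }k_1\le k\le1/h. \tag{2.10}$$

For a given $k$, it suffices to find a subspace of $\mathcal U(k)$ of codimension at most $\mathcal N(k)/2$ on which $\|\partial_3u\|\gtrsim k\|u\|$. Indeed, at least half of the $\eta_j$ are then $\gtrsim\beta d^2k^2$, and Lemma 2.2 gives $1+\Theta(k)\ge(1+c\beta d^2k^2)^{1/2}$. This implies (2.10) because $\beta d^2k^2\le1$.

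Let $R\ge1$ be a large constant and $c_1\le1$ a small one, chosen in this order.

*Case $k\le c_1/\tau$.* The codimension of $Z(R/k,R/k)$ is $\lesssim R^{-2}k^2(1+tk)$. By Lemma 2.11, it is at most $\mathcal N(k)/2$ for large $R$. On the intersection with $\mathcal U(k)$, (2.6) and (2.9) yield

$$\|u\|\le2Rk^{-1}\|\nabla u\|\le CR\big(k^{-1}\|\partial_3u\|+\tau k\|u\|\big).$$

For small $c_1$, the last term is absorbed on the left, as required.

*Case $k\ge R/t$.* The codimension of $Z(1/(2C_0k),R/k)$ is $\lesssim tk^3/R$, again at most $\mathcal N(k)/2$ for large $R$. On the intersection with $\mathcal U(k)$, (2.9) yields $\|u\|\le2Rk^{-1}\|\partial_3u\|$.

*Remaining case.* Here $c_1/\tau<k\le\min\{R/t,1/h\}\le R/\tau$. For small $\tau$ we have $k_1\le c_1/\tau$, so the first case gives $\Theta(k)\ge\Theta(c_1/\tau)\gtrsim\beta d^2\tau^{-2}\gtrsim\beta d^2k^2$.

This proves (2.10), and hence $\Theta_i\gtrsim\beta d^2\min\{k_i^2,h^{-2}\}$ for all $i$.

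It remains to treat the top of the spectrum. By (2.4), (2.5) and $K[u]\lesssim\|\nabla u\|^2$, there is a constant $C_2$ such that, for any $\beta>0$,

$$K\preceq C_2\big(h^{-2}M+(\beta d^2)^{-1}E\big). \tag{2.11}$$

Equivalently, $\overline M\succeq(1-\beta d^2/h^2)M+C_2^{-1}\beta d^2K$. The coefficient of $M$ is nonnegative by assumption, so Lemma 2.1 gives

$$\Theta_i\ge\beta d^2\big(\lambda_i/C_2-h^{-2}\big).$$

If $\lambda_i\ge2C_2h^{-2}$, then $k_i^2\simeq\lambda_i$ and this is the desired bound. Otherwise $k_i\lesssim1/h$, and the bound deduced from (2.10) applies. ∎

#### 2.2.4 Step size and low frequencies

**Corollary 2.14.** Let Assumption 2.8 hold and let $\tau$ be small. For all $\beta>0$,

$$\Big(\frac{\overline{\Delta t}_c}{\Delta t_c}\Big)^2\simeq\begin{cases}1+\beta&\text{(Olovsson et al.)},\\ \min\{1+\beta,\ h^2/d^2\}&\text{(Hoffmann et al.)}.\end{cases}$$

Moreover, there is a constant $c>0$ such that for $i\le c\tau^{-2}$ and $\beta\le h^2/d^2$,

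$$\Theta_i\simeq\beta h^2i\quad\text{(Olovsson et al.)},\qquad\Theta_i\simeq\beta d^2i\quad\text{(Hoffmann et al.)}.$$

*Proof.* The inverse inequality in (2.4) holds elementwise, so $\lambda_n\le\Lambda\lesssim d^{-2}$. A vertical displacement of a single free node has $\|\varepsilon_{33}\|\gtrsim\|u\|/d$. Hence $\lambda_n\simeq\Lambda\simeq d^{-2}$. For the method of Olovsson et al., the step size estimate now follows from (2.3) and (1.1).

For the method of Hoffmann et al., (2.11) and $\overline\lambda_n\le\lambda_n$ give

$$\overline\lambda_n\lesssim\max\{h^{-2},\ (1+\beta)^{-1}d^{-2}\}.$$

Conversely, $\overline\lambda_n\gtrsim(1+\beta)^{-1}d^{-2}$ by (1.1). If $w$ is a planar nodal basis function vanishing on $\Gamma$, then $u=(0,0,w)$ satisfies $E[u]=0$ and $K[u]\gtrsim h^{-2}M[u]$. So $\overline\lambda_n\gtrsim h^{-2}$ as well.

Finally, Lemma 2.11 gives $\mathcal N(k)\simeq k^2$ for $k_1\le k\le1/\tau$. For a large constant $C$ and $i\le(C\tau)^{-2}$, we obtain $\mathcal N(C\sqrt i)\ge i$. Thus $k_i\le C\sqrt i$ and $i\le\mathcal N(k_i)\lesssim k_i^2$. Hence $k_i^2\simeq i$, and Theorems 2.12 and 2.13 conclude the proof. ∎

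For $\beta\le h^2/d^2$, the two methods thus achieve the same order of step size, while their low-frequency errors differ by the squared aspect ratio $h^2/d^2$. Beyond this range, the method of Hoffmann et al. gains at most a constant factor in the step size. Both conclusions are consistent with the experiments in [1].

**Remark 2.15.** Upper bounds of this kind need less than Assumption 2.8. Consider any discretization with $E[u]\lesssim\beta\delta^2\|\nabla u\|^2$, $\|u\|^2\lesssim M[u]$ and $\|\varepsilon\|^2\lesssim K[u]$. If (2.7) holds with $\tau=t$, then (2.1) gives $\lambda_i/\overline\lambda_i-1\lesssim\beta\delta^2(1+\omega_i/t+\omega_i^2)$ for all $\lambda_i>0$. Step 1 of Lemma 2.9 verifies this hypothesis for polygonal plates with arbitrary boundary conditions, and [14, Theorem 3.1] verifies it for the thin curved shells considered there.

## 3 Explicit constants

### 3.1 Eigenfrequencies and step size

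In this subsection, all elements are exactly integrated bricks of size $h\times h\times d$ with $d\le h$. The material is as in Assumption 2.8, with unit density and shear modulus. In physical units, each frequency should be divided by the shear wave speed. No smallness of $\tau$ is needed.

**Corollary 3.1.** Let $\lambda_i>0$.

1. For the method of Hoffmann et al., any mesh of such bricks and any boundary conditions,
$$\lambda_i/\overline\lambda_i\le1+\tfrac98\beta d^2(\omega_i+2/h)^2.$$
2. For a plate clamped on its whole lateral boundary,
$$\lambda_i/\overline\lambda_i\le1+\beta\delta^2\big(10\,\omega_i/\tau+\tfrac72\omega_i^2\big),$$
where $\delta^2=\frac67h^2$ for the method of Olovsson et al. and $\delta^2=\frac98d^2$ for that of Hoffmann et al.
3. For a plate with any $\Gamma$, let $\omega_\parallel^2$ be the maximum of $K[u]/M[u]$ over the nonzero $u\in V_h$ independent of $x_3$, and let $c_p^2=(2-2\nu)/(1-2\nu)$. For the method of Hoffmann et al.,
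$$\omega_\parallel^2\le\overline\omega_n^2\le\omega_\parallel^2+\frac{8c_p^2}{9\beta d^2}.$$

*Proof.* On a brick with sides $h_1,h_2,h_3$, write $u=\sum_{I\subseteq\{1,2,3\}}c_I\prod_{j\in I}\xi_j$ with $\xi\in[-1,1]^3$. Then

$$M_e[u]=m_e\sum_I|c_I|^2,\qquad\frac{h_j^2}4\|\partial_ju\|_e^2=m_e\sum_{I\ni j}3^{1-|I|}|c_I|^2.$$

For $I\neq\emptyset$, the weight $|I|\,3^{1-|I|}$ lies in $[1/3,1]$. Thus $\|\nabla'u\|^2\le4h^{-2}M[u]$. For the method of Olovsson et al.,

$$E_e[u]=\tfrac87\beta m_e\sum_{I\ne\emptyset}|c_I|^2\le\tfrac67\beta h^2\|\nabla u\|_e^2.$$

The $4\times4$ matrix of Hoffmann et al. is 36 times the consistent mass matrix of the unit square, so for their method $E[u]=\frac98\beta d^2\|\partial_3u\|^2$. We also have $\|u\|^2\le M[u]$ and $2\|\varepsilon\|^2\le K[u]$.

*Statement 1.* From $\partial_3u=(\gamma,\varepsilon_{33})-(\nabla'u_3,0)$ we get $\|\partial_3u\|\le\sqrt{K[u]}+2h^{-1}\sqrt{M[u]}$. Now apply (2.1).

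*Statement 2.* By (2.1) and $14/\sqrt2<10$, it suffices to prove

$$\|\nabla u\|^2\le7\|\varepsilon\|^2+14\tau^{-1}\|u\|\,\|\varepsilon\|. \tag{3.1}$$

Let $g=\operatorname{div}'u'$ and let $\varepsilon'$ be the in-plane strain. Extend $u$ by zero to $\mathbb R^2\times(0,t)$. The in-plane Fourier transform gives $\|\nabla'u'\|^2+\|g\|^2=2\|\varepsilon'\|^2$ and $\|g\|\le\|\varepsilon'\|$. With $Y$ from (2.8),

$$\|\nabla u\|^2=2\|\varepsilon'\|^2-\|g\|^2+\|\varepsilon_{33}\|^2+Y,\qquad\|\varepsilon\|^2=\|\varepsilon'\|^2+\|\varepsilon_{33}\|^2+\tfrac12\|\gamma\|^2. \tag{3.2}$$

On each brick, $\partial_3g=\partial_1\gamma_1+\partial_2\gamma_2$ and $\gamma_j$ is affine in $x_j$. Hence $\|\partial_j\gamma_j\|_e\le\sqrt{12}\,h^{-1}\|\gamma_j\|_e$ and $\|\partial_3g\|\le\sqrt{48}\,h^{-1}\|\varepsilon\|$. Since $2\sqrt{48}<14$, (2.8) and (3.2) give (3.1) with $h$ in place of $\tau$.

For the bound with $t$, fix a wave vector $\eta\in\mathbb R^2$. Let $w(x_3)$ and $f(x_3)$ be the Fourier transforms of $u_3$ and $g$ at $\eta$, and let $|\cdot|_0$ be the norm of $L^2(0,t)$. Integrating the derivative of $(2x_3/t-1)|w|^2$ gives

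$$|w(0)|^2+|w(t)|^2\le2|w|_0\big(|w|_0/t+|\partial_3w|_0\big),$$

and likewise for $f$. Set $X=|w|_0|f|_0/t$, $A=|\partial_3w|_0|f|_0$ and $B=|w|_0|\partial_3f|_0$. Integration by parts and the inequality $4\sqrt{xy}\le4x+y$ yield

$$2\Big|\int_0^tw^*\,\partial_3f\Big|\le4\sqrt{(X+A)(X+B)}+2A\le5X+6A+B.$$

Moreover, $B\le\frac12(|\eta|^2|w|_0^2+|\partial_3\widehat{u'}|_0^2)$, whose integral over $\eta$ is $Y/2$. Integrating over $\eta$ and using (2.8), we find

$$Y\le2\|\gamma\|^2+10t^{-1}\|u\|\,\|g\|+6\|\varepsilon_{33}\|^2+6\|g\|^2.$$

By (3.2), this gives (3.1) with $t$ in place of $\tau$.

*Statement 3.* The lower bound holds because $E[u]=0$ when $u$ is independent of $x_3$. For the upper bound, view the elastic energy as a positive semidefinite quadratic form in $\nabla u$, and split $\nabla u$ into its first two columns and its last one.

On each horizontal section, the energy of the first part is at most $\omega_\parallel^2$ times the lumped planar mass form of the section. This form is convex in $x_3$ within each layer, so its integral is at most its trapezoidal sum $M[u]$. The energy of the second part is at most $c_p^2\|\partial_3u\|^2$. Hence

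$$\sqrt{K[u]}\le\omega_\parallel\sqrt{M[u]}+\Big(\frac{8c_p^2}{9\beta d^2}\Big)^{1/2}\sqrt{E[u]},$$

and the Cauchy–Schwarz inequality concludes the proof. ∎

### 3.2 Condition number

We now evaluate the slope in Theorem 2.7 for an unconstrained box of identical bricks with $n_1\times n_2\times n_3$ nodes, where $n_j\ge3$. In this case $\lambda_{\min}(M)=m_e/8$ and $\|M\|_2=m_e$.

For the method of Olovsson et al., $\ker\widehat E$ consists of the translations, so $\varrho=n/(24N)$. The slope is therefore at most $\frac87\cdot\frac n{24N}$, which confirms the rate derived formally in [1].

For the method of Hoffmann et al., assembly gives

$$\widehat E=\frac{m_e}{32}\,I_3\otimes T_{n_3}\otimes B_{n_2}\otimes B_{n_1}.$$

Here $T_p$ is the Laplacian of a path with $p$ nodes, and $B_p$ is tridiagonal with diagonal $(2,4,\dots,4,2)$ and unit off-diagonal entries. The kernel consists of the displacements that are constant through the thickness. The maximum defining $\varrho$ is attained on a corner column of nodes, so $\varrho=n_3/(2n_3-2)$. The exact slope is thus

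$$\zeta\varrho=\frac{n_3}{32(n_3-1)}\Big(1+\cos\frac\pi{n_3}\Big)\|B_{n_1}\|_2\,\|B_{n_2}\|_2 .$$

The strip studied in [1] has $n_2=5$, $n_3=4$ and $n_1\ge30$. A direct computation gives $\|B_5\|_2=(7+\sqrt{17})/2$. Interlacing and Gershgorin's theorem give $4+2\cos(\pi/29)\le\|B_{n_1}\|_2\le6$. For the unconstrained strip, the slope therefore lies between $2.368$ and $2.374$, whereas (1.1) gives $4.5$.

## 4 Conclusion

We have replaced the uniform bounds (1.1) with frequency-dependent ones and obtained the exact asymptotic slope of the condition number. On general meshes, the enclosure uses all the information in the element matrices, in the sense of Theorem 2.4. For the thin plates of Assumption 2.8, the bounds on the frequency error match up to constants throughout the spectrum: for all $\beta$ with the method of Olovsson et al., and until the step size saturates with that of Hoffmann et al.

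Some limitations remain. The optimality in Theorem 2.4 refers to arbitrary linear couplings, so a particular mesh may admit better bounds. The lower bounds in (1.2) concern the worst of the first $i$ frequencies rather than each of them, and all errors are measured against the lumped discrete model. Finally, the plate analysis covers neither assumed strain elements nor sharp orders for plates with free edges and $h\gg t$.
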